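\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,array}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\Jl}{\mathcal J_\lambda}
\newcommand{\Js}{J^\star}
\newcommand{\RG}{R^{\mathrm G}}
\newcommand{\rr}{\mathsf r}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
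\DeclareMathOperator{\mmse}{mmse}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Does the Gaussian Information Bottleneck Need Gaussian Data?\\ Dimension-Free Separation for Log-Concave Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian data, the information bottleneck (IB) is solved at every budget $\beta$ by the encoder $D(\beta)WX+\xi$, where $W$ lists the canonical directions and $D(\beta)$ is diagonal. We show that the same encoder, computed from second moments alone, remains close to optimal for every log-concave signal seen through a linear channel with Gaussian noise. If $Y=HX+N$, it misses the optimum of $I(X;T)-\beta I(T;Y)$ over all encoders by at most two nats per active mode, plus a term exponentially small in $1/(\beta\rho_i^2)$ for each inactive mode with canonical correlation $\rho_i$. There is no other dependence on dimension, although the discarded modes may hold almost all the information about $Y$. For both $Y=HX+N$ and $X=HY+N$, the IB curve at rate $\rr$ lies between $1/5$ and $O(\log(e+d/\rr))$ times the Gaussian curve, where $d$ is the rank of $H$. Independent exponential coordinates show that the exponential term and the logarithm are sharp up to universal constants, and that no linear encoder with Gaussian noise removes the logarithm. The proofs rest on a new bound for the posterior covariance of a log-concave vector with arbitrary spectrum.
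\end{abstract}

%% ------------------------------------------------------------------
\section{Introduction}\label{sec:intro}
The IB \cite{tishby99} asks for an encoder $T$ of an input $X$ that keeps much information about a target $Y$ at a small rate $I(X;T)$. Its best understood case is the Gaussian one \cite{chechik05}. Tavakoli and Bose \cite{tb26} read the Gaussian solution as a separation of representation from rate control, and asked whether the separation extends to other sources. They proved that it does if the representation is nearly sufficient and the compressor that follows it is unrestricted. We study the question in its strong form: \emph{for which sources is the Gaussian solution itself nearly optimal?}

\paragraph{The Gaussian encoder.}
Let $\rho_1\ge\dots\ge\rho_d>0$ be the canonical correlations of $(X,Y)$, and let $WX$ be the canonical variates of $X$, scaled to unit variance. For $\beta=1/\lambda$ put
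\begin{equation}\label{eq:enc}
T_\beta=D(\beta)WX+\xi,\qquad D(\beta)=\diag(\alpha_i),\qquad
\alpha_i^2=\frac{[\beta\rho_i^2-1]_+}{1-\rho_i^2},\qquad \xi\sim\mathcal N(0,\Id).
\end{equation}
Mode $i$ is \emph{active} if $\rho_i^2>\lambda$, and $k=k(\lambda)$ denotes the number of active modes. The encoder \eqref{eq:enc} is optimal for Gaussian pairs, but its definition uses only second moments.

\paragraph{What sufficiency does not explain.}
The encoder $T_\beta$ ignores all inactive modes. Even for Gaussian data, the representation $F$ made of the active modes has a sufficiency deficit $\epsilon_F=I(X;Y\mid F(X))\ge\frac12\sum_{i>k}\rho_i^2$. This can be arbitrarily large, and yet nothing is lost at budget $\beta$. For other sources a nonlinear encoder may pool many weak directions into one cheap and informative feature. We have to rule this out, over all encoders and without assuming that the modes are independent.

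\paragraph{Questions and contributions.}
We consider log-concave signals in Gaussian noise. These include uniform laws on convex bodies, linear mixtures of Laplace, logistic or exponential variables, and Gibbs laws with any convex energy. \textbf{(Q1) Separation:} how much can an arbitrary encoder gain over \eqref{eq:enc}? \textbf{(Q2) Sharpness:} which sources gain the most?
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Separation gap (Q1; Theorem~\ref{thm:gap}).} If $Y=HX+N$, then $T_\beta$ minimizes $I(X;T)-\beta I(T;Y)$ to within
\[
2k+6\sum_{i>k}\beta\rho_i^2\,e^{-1/(4000\beta\rho_i^2)}\quad\text{nats}.
\]
A limiting case gives the same guarantee for reverse water-filling under squared error.
\item \textbf{Strong data processing and the IB curve (Q1; Theorems~\ref{thm:sdpi} and~\ref{thm:curve}).} If $Y=HX+N$ or $X=HY+N$, then every encoder obeys, for all $\lambda\in(0,1]$,
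\[
I(T;Y)\le\lambda I(X;T)+9\sum_i\iota_i\,e^{-\lambda/(1000\rho_i^2)},\qquad \iota_i=-\tfrac12\log(1-\rho_i^2).
\]
Second moments determine the whole IB curve up to a factor $O(\log(e+d/\rr))$, and \eqref{eq:enc} attains the curve up to such a factor.
\item \textbf{Extremal sources (Q2; Theorem~\ref{thm:sharp}).} For every spectrum and every $\lambda\le1/16$, independent exponential modes attain both sums above, up to the numerical constants. They also attain the logarithm.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Positioning. Guarantees for simple encoders, and the sources they cover.}
\label{tab:position}
\begin{tabular}{@{}L{4.2cm}L{4.8cm}L{5.8cm}@{}}\toprule
Result & Sources & Guarantee\\\midrule
Gaussian IB \cite{chechik05} & jointly Gaussian & \eqref{eq:enc} is optimal\\
Sufficiency bound \cite{tb26} & finite labels & gap bounded through $\epsilon_F$, with an unrestricted compressor\\
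Gaussianization \cite{painsky17} & Gaussianized marginals & lower bound on the IB curve\\
Heat-flow contraction \cite{ko24} & finite log-Sobolev constant & bound on the initial slope\\
Rate-loss bounds \cite{zf92,mk18} & squared-error distortion & loss grows with the full dimension\\
\textbf{This paper} & log-concave, in Gaussian noise & constant loss per active mode; sharp factor for the curve\\\bottomrule
\end{tabular}
\end{table}

%% ------------------------------------------------------------------
\section{Problem formulation and related work}\label{sec:prelim}
Information is measured in nats. An \emph{encoder} is any channel $P_{T|X}$ into a standard Borel space. Given $X$, its output is independent of every other variable we introduce. As in \cite{tb26},
\[
\Jl(T)=\lambda I(X;T)-I(T;Y),\qquad \Js(\lambda)=\inf_T\Jl(T),\qquad
R^\star(\rr)=\sup\{I(T;Y):I(X;T)\le\rr\}.
\]
We write $R^{\rm lin}$ for the same supremum over encoders $AX+\xi$, and $R^{\rm diag}$ for the supremum over encoders $DWX+\xi$ with $D$ diagonal. The function $\RG$ is $R^\star$ for the Gaussian pair with the same covariance as $(X,Y)$. A random vector is \emph{log-concave} if it has a log-concave density on the affine hull of its support. It is \emph{isotropic} if it has mean zero and identity covariance.

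\begin{definition}[Log-concave models]\label{def:model}
Let $V\in\R^d$ be centered and log-concave with covariance $\diag(s_1,\dots,s_d)$, where $s_1\ge\dots\ge s_d>0$. Let $N\sim\mathcal N(0,\Id)$ be independent of $V$. The \emph{regression model} is $(X,Y)=(V,V+N)$. The \emph{denoising model} is $(X,Y)=(V+N,V)$.
\end{definition}

In both models $W$ just rescales the coordinates of $X$, and
\[
\rho_i^2=\frac{s_i}{1+s_i},\qquad \iota_i=\tfrac12\log(1+s_i),\qquad \alpha_i^2=[(\beta-1)s_i-1]_+ .
\]
The definition covers $Y=HX+N$ for any log-concave $X$, any matrix $H$ and any independent nondegenerate Gaussian noise. To see this, whiten the noise, let $V$ be the centered signal $HX$ in an eigenbasis of its covariance, and delete the zero coordinates. Then $V$ is sufficient for $Y$, and passing to a sufficient statistic changes neither $\Js$ nor $R^\star$ \cite{armstrong26,tb26}. The same steps reduce $X=HY+N$ with log-concave $Y$ to the denoising model.

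\paragraph{Facts about log-concavity.}
Log-concavity is preserved by linear maps and by independent products \cite{prekopa73}. The Brascamp--Lieb inequality \cite{bl76} states that
\[
\Var f\le\E\langle(\nabla^2\Psi)^{-1}\nabla f,\nabla f\rangle
\]
under a smooth density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$. It implies that a density equal to a log-concave function times $e^{-t|v|^2/2}$ has covariance at most $\Id/t$.

Our one deep input is Letwin's inequality \cite[Theorem~1.2]{letwin26}: for isotropic log-concave $Z$ and every symmetric matrix $M$,
\begin{equation}\label{eq:letwin}
\Var\langle MZ,Z\rangle\le8\|M\|_{\HS}^2 .
\end{equation}
With another constant, this is also a case of the recently proved Kannan--Lov\'asz--Simonovits conjecture; see \cite{bkl26}. We use the dual form. For every centered square-integrable $\phi$,
\begin{equation}\label{eq:dual}
\|\E[\phi\,ZZ^\top]\|_{\HS}^2\le8\,\E\phi^2 .
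\end{equation}
Indeed, $M=\E[\phi ZZ^\top]$ satisfies $\|M\|_{\HS}^2=\Cov(\phi,\langle MZ,Z\rangle)$, and Cauchy--Schwarz applies.

\paragraph{The observation process.}
Let $V$ have moments of all orders. Let $O_t=tV+B_t$, where $B$ is a Brownian motion independent of everything else. The value $O_t$ is a sufficient statistic for the path up to time $t$. Write $\E_t=\E[\,\cdot\mid O_t]$, $m_t=\E_tV$ and $K_t=\Cov(V\mid O_t)$. The innovation $\hat B_t=O_t-\int_0^tm_u\,du$ is a Brownian motion. The filtering equation \cite{fkk72} reads $d\,\E_t\phi=\E_t[\phi\,(V-m_t)]\cdot d\hat B_t$, and it gives
\begin{equation}\label{eq:sde}
dm_t=K_t\,d\hat B_t,\qquad
dK_t=\sum_l\E_t\big[\bar V_l\,\bar V\bar V^\top\big]\,d\hat B_{t,l}-K_t^2\,dt,\qquad \bar V=V-m_t .
\end{equation}
In particular $\E\tr K_t$ is absolutely continuous with derivative $-\E\tr K_t^2$. The I-MMSE formula \cite{gsv05} states that $I(V;O_t)=\frac12\int_0^t\E\tr K_u\,du$.

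For variables $T$ and $G$ jointly distributed with $V$, define the \emph{estimation gains}
\[
g_T(t)=\E\big|\E[V\mid O_t,T]-m_t\big|^2,\qquad
g_{T|G}(t)=\E\big|\E[V\mid O_t,T,G]-\E[V\mid O_t,G]\big|^2 .
\]
Then $g_{(T,G)}=g_G+g_{T|G}$. Also $g_T(t)=\E\tr K_t-\E\tr K_{t,T}$, where $K_{t,T}=\Cov(V\mid O_t,T)$. Applying the identities above with and without conditioning on $T$ gives
\begin{gather}
g_T'(t)=\E\tr K_{t,T}^2-\E\tr K_t^2\quad\text{for a.e. }t,\label{eq:gprime}\\
I(T;O_t)=\frac12\int_0^tg_T,\qquad I(T;V)=\frac12\int_0^\infty g_T,\qquad
\frac12\int_0^\infty g_{T|G}\le I(T;V\mid G).\label{eq:immse}
\end{gather}
The last two relations follow from the first by data processing and, since $O_t/t\to V$, by lower semicontinuity of mutual information.

\paragraph{Related work.}
\emph{IB beyond Gaussians.} Exact and approximate sufficiency are treated in \cite{armstrong26,hw20,tb26}. The Gaussian solution extends to Gaussian copulas \cite{rey12}, and Gaussianizing the marginals gives lower bounds on the IB curve \cite{painsky17}. For stable laws, stable linear encoders are not optimal \cite{park26}.

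\emph{Strong data processing.} The initial slope of the IB curve is a contraction coefficient, and it can exceed the squared maximal correlation \cite{agkn13}. The closest converse to ours is that of Klartag and Ordentlich \cite{ko24}, who bound this coefficient for Gaussian noise by means of the log-Sobolev constant of the input. That constant is infinite for many log-concave laws. They also bound $I(V;V+N)$ from below through the Poincar\'e constant; compare Proposition~\ref{prop:fifth}.

\emph{Rate loss.} Under squared error, additive Gaussian noise loses at most half a bit per coordinate \cite{zf92}, and \cite{mk18} bounds the gap to the Shannon lower bound for log-concave sources. These bounds pay for every coordinate. The first step of Theorem~\ref{thm:gap}, which runs two encoders side by side and applies the chain rule twice, comes from Zamir \cite{zamir96} and Lastras and Berger \cite{lb01}.

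\emph{Stochastic localization.} The posterior given $O_t$ is a version of Eldan's stochastic localization \cite{eldan13}. Chen and Eldan \cite{ce22} turn bounds on its covariance into entropy inequalities. For isotropic $V$, Guan \cite{guan24} controlled the large eigenvalues of $K_t$ by a sequence of trace potentials; see also \cite{kl25}. From this line of work we take the use of such potentials and the device of charging each third moment to its largest eigenvalue. Dimension-free third-moment bounds are combined with localization in \cite{letwin26,bkl26,kl26}, and martingales with bounded covariance are compared with Gaussians in \cite{el14}. What is new in Lemma~\ref{lem:excess} is a single time-dependent potential that handles every spectrum and gives the sharp exponential dependence on each eigenvalue.

%% ------------------------------------------------------------------
\section{Posterior covariance: the estimate that replaces Gaussianity}\label{sec:cov}
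For Gaussian $V$, a direction with prior variance below $\theta$ never has posterior variance above $\theta$. For log-concave $V$ this can fail, and the first lemma measures by how much. Throughout the section $V$ is as in Definition~\ref{def:model}. For $\theta>0$ put
\[
\eta_\theta(t)=\E\tr(K_t-\theta\Id)_+^2,\qquad \cE_\theta=\int_0^\infty\eta_\theta(t)\,dt .
\]

\begin{lemma}[Excess covariance]\label{lem:excess}
For every $\theta>0$, $\ \cE_\theta\le2\sum_is_i\,e^{-\theta/(81s_i)}$.
\end{lemma}
\begin{proof}
The posterior density is a log-concave function times $e^{-t|v|^2/2}$, so $0\prec K_t\preceq\Id/t$. Hence only times $t\le1/\theta$ contribute. On that interval set
\[
c=c(t)=\frac{\theta}{81-80\theta t},\qquad f_c(x)=\int_0^xe^{-c/y}\,dy,\qquad w(x)=xe^{-c/x}.
\]
Then $c\le\theta$ and $\dot c=80c^2$, and $w$ is increasing.

Fix $t$ and work in an eigenbasis of $K_t$, with eigenvalues $x_i$. Under the posterior, $Z=K_t^{-1/2}(V-m_t)$ is isotropic and log-concave. Let $\zeta_{ijl}=\E_t[Z_iZ_jZ_l]$. By \eqref{eq:dual},
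\begin{equation}\label{eq:zeta}
\sum_{i,j}\zeta_{ijl}^2\le8\qquad\text{for each }l.
\end{equation}
Apply It\^o's formula to \eqref{eq:sde}, using the Daleckii--Krein formula \cite{bhatia97} for the Hessian of a trace function. The drift of $\tr f_{c(t)}(K_t)$ is
\[
\dot c\sum_i\partial_cf_c(x_i)-\sum_ix_iw(x_i)
+\frac12\sum_{i,j,l}\zeta_{ijl}^2\,x_ix_jx_l\,\frac{e^{-c/x_i}-e^{-c/x_j}}{x_i-x_j},
\]
where the quotient is a derivative when $x_i=x_j$.

For the last term, the mean value theorem in the variable $1/x$ gives
\[
x_ix_j\frac{e^{-c/x_i}-e^{-c/x_j}}{x_i-x_j}
=\frac{e^{-c/x_i}-e^{-c/x_j}}{1/x_j-1/x_i}\le c\,e^{-c/\max(x_i,x_j)} .
\]
So the coefficient of $\zeta_{ijl}^2$ inside the sum is at most $c\,w(\max(x_i,x_j,x_l))\le c\,[w(x_i)+w(x_j)+w(x_l)]$. By \eqref{eq:zeta} and the symmetry of $\zeta$, the last term is at most $12c\sum_iw(x_i)$.

For the first term, substitute $u=c/y-c/x$ and use Jensen's inequality:
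\[
-\partial_cf_c(x)=\int_0^xe^{-c/y}\frac{dy}y
=e^{-c/x}\int_0^\infty\frac{e^{-u}\,du}{u+c/x}\ge\frac{w(x)}{x+c}.
\]
For all $x$ we have $(12c-x/2)(x+c)\le\frac{625}8c^2\le\dot c$. The drift is therefore at most
\[
\sum_iw(x_i)\Big[12c-x_i-\frac{\dot c}{x_i+c}\Big]
\le-\frac12\sum_ix_i^2e^{-c/x_i}\le-\frac12\sum_i(x_i-\theta)_+^2 ,
\]
where the last step uses $(1-\theta/x)_+^2\le e^{-\theta/x}\le e^{-c/x}$.

Thus $\tr f_{c(t)}(K_t)+\frac12\int_0^t\tr(K_u-\theta\Id)_+^2\,du$ is a nonnegative local supermartingale, hence a supermartingale. Taking expectations at $t=1/\theta$ gives $\frac12\cE_\theta\le\sum_if_{\theta/81}(s_i)$. Finally, $f_c(s)\le se^{-c/s}$.
\end{proof}

The next lemma says that an estimation gain lasts for a time of order $1/\theta$. By \eqref{eq:immse}, a gain that lasts must be paid for in rate. The law of $V$ given $T$ need not be log-concave.

\begin{lemma}[Persistence]\label{lem:persist}
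For every $T$ and all $0\le t\le u\le t+1/(2\theta)$, $\ g_T(t)\le e\,\big(g_T(u)+\cE_\theta\big)$.
\end{lemma}
\begin{proof}
Let $\Gamma_t=K_t-\E_tK_{t,T}$. By the law of total covariance, $\Gamma_t\succeq0$ and $\E\tr\Gamma_t=g_T(t)$. By \eqref{eq:gprime} and Jensen's inequality,
\[
-g_T'\le\E\tr\big[K_t^2-(K_t-\Gamma_t)^2\big]=\E\tr\big[2K_t\Gamma_t-\Gamma_t^2\big].
\]
Put $P=(K_t-\theta\Id)_+$. Then $K_t\preceq\theta\Id+P$ and $\tr[2P\Gamma_t-\Gamma_t^2]\le\tr P^2$. Hence $-g_T'\le2\theta g_T+\eta_\theta$. Gr\"onwall's inequality gives $g_T(t)\le e^{2\theta(u-t)}(g_T(u)+\cE_\theta)$.
\end{proof}

The last lemma bounds the gain from $k$ linear measurements, however precise they are.

\begin{lemma}[Rank bound]\label{lem:rank}
Let $Z\in\R^k$ be such that $(Z,V)$ is log-concave. Let $G=Z+\xi$ with independent $\xi\sim\mathcal N(0,\Id)$. Then $g_G(t)\le k/t$ for all $t>0$.
\end{lemma}
\begin{proof}
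The pair $(G,O_t)$ has a density $e^{-\Psi(z,o)}$ with $\Psi$ smooth and convex. Differentiating the Gaussian kernel gives
\[
\E[V\mid G=z,O_t=o]=o/t-\nabla_o\Psi,\qquad
\Psi_{oo}=\Id/t-\Cov(V\mid G=z,O_t=o)\preceq\Id/t .
\]
So $g_G(t)=\E\tr\Cov(\nabla_o\Psi\mid O_t)$. For $\varepsilon>0$, the matrix $\Psi_{oz}(\Psi_{zz}+\varepsilon\Id)^{-1}\Psi_{zo}$ has rank at most $k$. It is at most $\Psi_{oo}$, because Schur complements of positive semidefinite matrices are positive semidefinite. Its trace is therefore at most $k/t$.

Fix $o$ and give $z$ the density proportional to $e^{-\Psi(z,o)-\varepsilon|z|^2/2}$. Apply the Brascamp--Lieb inequality to each coordinate of $\nabla_o\Psi$ and sum. This gives $\tr\Cov(\nabla_o\Psi)\le k/t$. Let $\varepsilon\downarrow0$ and average over $o$.
\end{proof}

%% ------------------------------------------------------------------
\section{Separation theory: log-concave sources}\label{sec:sep}
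For a set $\cA$ of modes we split vectors as $V=(V_\cA,V')$, and likewise $X$ and $Y$. In the next two proofs the observation process is that of the log-concave subvector $V'$. Lemma~\ref{lem:excess} then gives
\begin{equation}\label{eq:Esub}
\cE_\theta\le2\sum_{i\notin\cA}s_i\,e^{-\theta/(81s_i)} .
\end{equation}

\subsection{What an arbitrary encoder can extract}

\begin{theorem}[Strong data processing from second moments]\label{thm:sdpi}
In either model, for every encoder $T$, every $\lambda>0$ and every set $\cA$ of modes,
\begin{equation}\label{eq:sdpi1}
I(T;Y)\le\lambda I(X;T)+4\sum_{i\in\cA}\iota_i+3\sum_{i\notin\cA}s_i\,e^{-\lambda/(486s_i)} .
\end{equation}
In particular, for $\lambda\in(0,1]$,
\begin{equation}\label{eq:sdpi2}
I(T;Y)\le\lambda I(X;T)+9\sum_i\iota_i\,e^{-\lambda/(1000\rho_i^2)} .
\end{equation}
\end{theorem}
\begin{proof}
Put $\rr=I(X;T)$, $\theta=\lambda/6$ and $\iota_\cA=\sum_{i\in\cA}\iota_i$. Gaussians maximize entropy, so $I(V_\cA;V_\cA+N_\cA)\le\iota_\cA$.

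\emph{Step 1 (regression).} We have $I(T;Y_\cA\mid Y')\le I(V_\cA;Y_\cA)\le\iota_\cA$, so it remains to bound $I(T;Y')=I(T;O_1)$. By \eqref{eq:immse}, $\int_0^\infty g_T\le2\rr$. Averaging Lemma~\ref{lem:persist} over $u\in[t,t+1/(2\theta)]$ gives $g_T(t)\le e(4\theta\rr+\cE_\theta)$ for all $t$. Hence
\[
I(T;Y')=\frac12\int_0^1g_T\le2e\theta\rr+\frac e2\cE_\theta\le\lambda\rr+\frac32\cE_\theta ,
\]
and \eqref{eq:sdpi1} follows from \eqref{eq:Esub}.

\emph{Step 2 (denoising).} Now $X=V+N$. Data processing gives
\begin{equation}\label{eq:strongmodes}
I(T;V_\cA\mid V')\le I(X_\cA;V_\cA\mid V')\le\iota_\cA,\qquad
I(T;V'\mid X')\le I(X_\cA;V'\mid X')\le\iota_\cA .
\end{equation}
To bound $I(T;V')$ we treat $X'$ as one more unit of observation time. Fix $t>0$. Let $\tilde O_u=O_u$ for $u\le t$, and let
\[
\tilde O_{t+v}=O_t+vX'+B^\circ_v\qquad(0\le v\le1),
\]
where $B^\circ$ is an independent Brownian bridge. Then $(V',\tilde O)$ has the law of $(V',O)$ on $[0,t+1]$. Denote its posterior mean, posterior covariance and innovation by $\tilde m$, $\tilde K$ and $\tilde B$. We have $\tilde m_{t+1}=\E[V'\mid O_t,X']$. By \eqref{eq:sde},
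\begin{gather*}
V'-m_t=(V'-\tilde m_{t+1})+M_1+M_2,\\
M_1=\int_t^{t+1}\min(\tilde K_u,\theta)\,d\tilde B_u,\qquad
M_2=\int_t^{t+1}(\tilde K_u-\theta\Id)_+\,d\tilde B_u ,
\end{gather*}
where the minimum acts on eigenvalues. Let $\Pi=\E[\,\cdot\mid O_t,T]$, so that $g_T(t)=\E|\Pi(V'-m_t)|^2$. Conditioning first on $(O_t,X',T)$ shows that $\E|\Pi(V'-\tilde m_{t+1})|^2\le g_{T|X'}(t)$. It\^o's isometry gives $\E|\Pi M_2|^2\le\int_t^{t+1}\eta_\theta$.

The integrand of $M_1$ has operator norm at most $\vartheta_t=\min(\theta,1/t)$. So $\E_te^{\langle z,M_1\rangle}\le e^{\vartheta_t^2|z|^2/2}$ for every $z$. The Donsker--Varadhan inequality, optimized over $z$, gives
\[
|\Pi M_1|^2\le2\vartheta_t^2\,\KL\big(P_{M_1|O_t,T}\,\|\,P_{M_1|O_t}\big).
\]
The divergence has mean $I(T;M_1\mid O_t)\le\rr$. Combining the three bounds,
\[
g_T(t)\le3\Big[g_{T|X'}(t)+2\vartheta_t^2\rr+\int_t^{t+1}\eta_\theta\Big].
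\]
Integrate over $t$, using \eqref{eq:immse} and $\int_0^\infty\vartheta_t^2\,dt=2\theta$:
\[
I(T;V')\le3I(T;V'\mid X')+6\theta\rr+\tfrac32\cE_\theta .
\]
Together with \eqref{eq:strongmodes} and \eqref{eq:Esub}, this is \eqref{eq:sdpi1}.

\emph{Step 3 (second form).} Take $\cA=\{i:s_i>1\}$. For $i\notin\cA$ we have $s_i\le3\iota_i$ and $s_i\le2\rho_i^2$. For $i\in\cA$ we have $\rho_i^2>1/2$, so $4\le9e^{-\lambda/(1000\rho_i^2)}$.
\end{proof}

\subsection{The separation gap}

\begin{theorem}[Dimension-free separation]\label{thm:gap}
In the regression model, for every $\lambda=1/\beta\in(0,1)$, the encoder \eqref{eq:enc} satisfies
\begin{equation}\label{eq:gap}
0\le\Jl(T_\beta)-\Js(\lambda)\le2\lambda k+6\sum_{i>k}\rho_i^2\,e^{-\lambda/(4000\rho_i^2)} .
\end{equation}
\end{theorem}
\begin{proof}
Let $b=\beta-1$, and let $G$ consist of the active coordinates of $T_\beta$. The other coordinates are pure noise. Explicitly,
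\[
G_i=\sqrt{p_i}\,V_i+\xi_i,\qquad p_i=b-1/s_i\in(0,b),\qquad i\le k .
\]
Let $T$ be any encoder of finite rate, run independently of $G$ given $X$. Define $\Jl(T\mid G)=\lambda I(X;T\mid G)-I(T;Y\mid G)$. Expanding $\Jl$ of the pair $(T,G)$ in both orders gives
\begin{equation}\label{eq:chain}
\Jl(G)-\Jl(T)=\Jl(G\mid T)-\Jl(T\mid G).
\end{equation}

\emph{Step 1 (adding $G$ to $T$ costs little).} Since $G-V-(T,Y)$ is a Markov chain,
\[
\Jl(G\mid T)=I(V;G\mid T,Y)-(1-\lambda)I(V;G\mid T).
\]
Let $G^u$ be $G$ with each $p_i$ replaced by $up_i$. Let $\delta_i$ and $\delta_i'$ be the minimum mean-square errors of $V_i$ given $(G^u,T)$ and given $(G^u,T,Y)$. The I-MMSE formula gives
\[
\Jl(G\mid T)=\frac12\int_0^1\sum_{i\le k}p_i\big[\delta_i'-(1-\lambda)\delta_i\big]\,du .
\]
Combining the first estimate linearly with $Y_i=V_i+N_i$ shows that $\delta_i'\le\delta_i/(1+\delta_i)$. Moreover
\[
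\max_{\delta\ge0}\Big[\frac\delta{1+\delta}-(1-\lambda)\delta\Big]=\big(1-\sqrt{1-\lambda}\big)^2\le\lambda^2 .
\]
Hence $\Jl(G\mid T)\le\frac12\lambda^2bk\le\frac12\lambda k$.

\emph{Step 2 (little is left in the strong modes).} Put $\mu=\min(\lambda,\frac12)$ and $\omega=(1-\lambda)/(1-\mu)\in(0,1]$. Then $\Jl=\omega\mathcal J_\mu+(1-\omega)\mathcal J_1$, and $\mathcal J_1(T\mid G)\ge0$ by data processing. Take $\cA=\{i:i\le k\text{ or }s_i>1\}$. Splitting $Y$ by the chain rule,
\begin{equation}\label{eq:split}
-\Jl(T\mid G)\le\omega\,I(V_\cA;Y_\cA\mid G)+\omega\big[I(T,G;Y')-\mu I(X;T\mid G)\big].
\end{equation}
Every $V_i$ has a linear estimate from $G$ with mean-square error at most $1/b$. The error is $1/(p_i+1/s_i)=1/b$ for active modes and at most $s_i\le1/b$ for inactive ones. Since $1+1/b=1/(1-\lambda)$ and $\omega\le2(1-\lambda)$, the maximum-entropy bound gives
\[
\omega\,I(V_\cA;Y_\cA\mid G)\le|\cA|\,(1-\lambda)\log\frac1{1-\lambda}\le\lambda|\cA| .
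\]

\emph{Step 3 (the weak modes are too expensive).} Put $\theta=\mu/11$. Apply Lemma~\ref{lem:persist} to the pair $(T,G)$, and average over $u\in[t+\frac1{4\theta},t+\frac1{2\theta}]$. On this interval $g_G(u)\le4\theta k$ by Lemma~\ref{lem:rank}. The average of $g_{T|G}$ is at most $8\theta I(X;T\mid G)$ by \eqref{eq:immse}. So for all $t$,
\[
g_{(T,G)}(t)\le e\big[4\theta k+8\theta I(X;T\mid G)+\cE_\theta\big].
\]
Integrating over $t\in[0,1]$ and using $4e<11$,
\[
I(T,G;Y')-\mu I(X;T\mid G)\le\tfrac12\mu k+\tfrac32\cE_\theta .
\]

\emph{Step 4 (summing up).} Insert Steps 1--3 and \eqref{eq:Esub} into \eqref{eq:chain} and \eqref{eq:split}:
\[
\Jl(G)-\Jl(T)\le2\lambda k+\lambda\big(|\cA|-k\big)+3\sum_{i\notin\cA}s_i\,e^{-\mu/(891s_i)} .
\]
For $i\notin\cA$ we have $s_i\le2\rho_i^2$, and $\mu\ge\lambda/2$, so the $i$th term is at most the $i$th term in \eqref{eq:gap}. For $i\in\cA$ with $i>k$ we have $\rho_i^2>1/2$, so the $i$th term in \eqref{eq:gap} exceeds $1>\lambda$. Take the supremum over $T$.
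\end{proof}

\begin{remark}[Separation without sufficiency]
In the notation of \cite{tb26}, \eqref{eq:gap} bounds the full separation gap $\Delta_{F,\mathcal C_{\rm diag}}(\lambda)$, including the compressor term, for any $F$ that retains the active canonical variates. Suppose $\rho_i^2=\frac12i^{-\gamma}$ with $\gamma>0$. Then $\beta$ times the bound is $O_\gamma(\beta^{1/\gamma})$ nats uniformly in $d$, which for large $\beta$ is the order of $k$. For $\gamma\le1$ and independent coordinates, the deficit $\epsilon_F$ of the active modes tends to infinity with $d$.
\end{remark}

When the noise is large, the IB reduces to coding under squared error. Write $\mmse(V\mid T)=\E|V-\E[V\mid T]|^2$.

\begin{corollary}[Reverse water-filling]\label{cor:rd}
Fix a water level $\theta>0$. Let $k=|\{i:s_i>\theta\}|$ and $G_i=(1/\theta-1/s_i)^{1/2}V_i+\xi_i$ for $i\le k$. For every encoder $T$ of $V$,
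\[
I(V;G)+\frac{\mmse(V\mid G)}{2\theta}\le I(V;T)+\frac{\mmse(V\mid T)}{2\theta}
+2k+6\sum_{i>k}\frac{s_i}\theta\,e^{-\theta/(4000s_i)} .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:gap} to $\sqrt\varepsilon V$ with $\beta=1+1/(\varepsilon\theta)$. The active part of $T_\beta$ is then $G$. As $\varepsilon\downarrow0$ we have $\lambda/\varepsilon\to\theta$ and $\rho_i^2/\varepsilon\to s_i$. By \eqref{eq:immse}, $I(T;\sqrt\varepsilon V+N)/\varepsilon\to\frac12g_T(0)=\frac12[\sum_is_i-\mmse(V\mid T)]$, and likewise for $G$. Divide by $\varepsilon\theta$ and pass to the limit.
\end{proof}

\subsection{The relevance--rate curve}
We first show that a linear encoder delivers a fixed fraction of the relevance predicted by the Gaussian formula. This part holds for every log-concave pair.

\begin{proposition}[Linear encoders]\label{prop:fifth}
Let $(Z,Y)$ be log-concave with $\Sigma_y=\Cov Y\succ0$. Let $G=Z+\xi$ with independent $\xi\sim\mathcal N(0,\Id)$. Then
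\begin{equation}\label{eq:logdet}
\log\det\Sigma_y-\E\log\det\Cov(Y\mid G)\le10\,I(G;Y).
\end{equation}
Consequently:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item $I(G;Y)$ is at least $1/5$ of its value for a Gaussian pair with the same covariance;
\item if $Y$ is isotropic, then $\E|\E[Y\mid G]|^2\le10\,I(G;Y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Use the observation process of $Z$, so that $(Y,O_1)$ has the law of $(Y,G)$. Let $C_t=\Cov(Y\mid O_t)\succ0$, and let bars denote centering under $\E_t$. The filtering equation gives
\[
dC_t=\sum_l\E_t[\bar Z_l\bar Y\bar Y^\top]\,d\hat B_{t,l}-\sum_l\E_t[\bar Z_l\bar Y]\,\E_t[\bar Z_l\bar Y]^\top dt .
\]
Under the posterior, $\tilde Y=C_t^{-1/2}\bar Y$ is isotropic and log-concave, and $\phi=\E[\bar Z\mid O_t,Y]$ is centered. By It\^o's formula, the drift of $\log\det C_t$ is
\[
-\sum_l\big|\E_t[\phi_l\tilde Y]\big|^2-\frac12\sum_l\big\|\E_t[\phi_l\tilde Y\tilde Y^\top]\big\|_{\HS}^2\ \ge\ -5\,\E_t|\phi|^2 .
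\]
Here we used Bessel's inequality for the first sum and \eqref{eq:dual} for the second. Since $\E|\phi|^2=g_Y(t)$, \eqref{eq:immse} gives
\[
\E\log\det C_{1\wedge\tau_n}\ge\log\det\Sigma_y-10\,I(G;Y)
\]
along a localizing sequence $\tau_n$. The process $\log\det C_t$ is bounded above by the uniformly integrable martingale $\E_t|Y|^2$. The reverse Fatou lemma therefore gives \eqref{eq:logdet}.

For (a), $\log\det$ is concave, and $\E\Cov(Y\mid G)$ is at most the error covariance of the best linear estimate. So the left side of \eqref{eq:logdet} is at least twice the Gaussian mutual information. For (b), use $-\log\det C\ge\tr(\Id-C)$.
\end{proof}

\begin{theorem}[Second moments determine the curve]\label{thm:curve}
In either model, for every $\rr>0$,
\[
\tfrac15\RG(\rr)\le R^{\rm diag}(\rr)\le R^\star(\rr)\le2500\,\log(e+d/\rr)\,\RG(\rr).
\]
The lower bound is achieved by $T_\beta$, with $\beta$ chosen so that $\frac12\sum_i\log(1+\alpha_i^2)=\rr$.
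\end{theorem}
\begin{proof}
This $T_\beta$ has rate at most $\rr$, because Gaussians maximize entropy. Its relevance is at least $\RG(\rr)/5$ by Proposition~\ref{prop:fifth}(a).

For the upper bound, recall that $\RG$ is concave and nondecreasing with $\RG(0)=0$. It is the best total obtained by dividing the rate among the modes, where rate $x$ on mode $i$ earns
\[
\psi_i(x)=-\tfrac12\log\big(1-\rho_i^2(1-e^{-2x})\big).
\]
For $x\le1$ we have $\psi_i(x)\ge0.4\rho_i^2x$. Also $\psi_i(1+\iota_i)=\iota_i-\frac12\log(1+e^{-2}\rho_i^2)\ge0.8\iota_i$, because $\rho_i^2\le2\iota_i$.

Let $n=\min(\lfloor\rr\rfloor,d)$ and $I_n=\sum_{i\le n}\iota_i$. Then $\RG(\rr+I_n)\ge0.8I_n$, and concavity gives $\RG(\rr)\ge0.4\min(\rr,I_n)$. Since $R^\star(\rr)\le\min(\rr,I_d)$, we are done if $I_n\ge\rr$ or $n=d$.

Otherwise $I_n\le2.5\RG(\rr)$. Dividing $\rr$ equally among the first $n+1$ modes also gives $\RG(\rr)\ge0.4\rho_{n+1}^2\rr$. Put $s=s_{n+1}$. If $s>1$, then $R^\star(\rr)\le\rr\le5\RG(\rr)$. If $s\le1$, then $s\rr\le5\RG(\rr)$. In that case let $L=\log(e+d/\rr)$ and apply \eqref{eq:sdpi1} with $\cA=\{1,\dots,n\}$ and $\lambda=486sL$:
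\[
R^\star(\rr)\le486Ls\rr+4I_n+3dse^{-L}\le(2430L+10+15)\,\RG(\rr).\qedhere
\]
\end{proof}

%% ------------------------------------------------------------------
\section{What linear rate control misses: exponential modes}\label{sec:sharp}
The remaining losses come from rare large values, which a threshold describes more cheaply than a linear encoder can.

\begin{example}[Exponential modes]\label{ex:exp}
In the regression model let $V_i=\sqrt{s_i}\,(Z_i-1)$, where the $Z_i$ are independent exponential variables of mean one.
\end{example}

\begin{theorem}[Sharpness]\label{thm:sharp}
Example~\ref{ex:exp} has the following properties, with a universal constant $c_0>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item For every spectrum and every $0<\lambda\le1/16$, some encoder satisfies
\[
I(T;Y)\ge\lambda I(X;T)+c_0\sum_i\iota_i\,e^{-16\lambda/\rho_i^2}.
\]
\item For every spectrum and every $0<\lambda\le1/16$,
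\[
\Jl(T_\beta)-\Js(\lambda)\ge\frac1{22}\sum_{i>k}\rho_i^2\,e^{-16\lambda/\rho_i^2}.
\]
\item Let $0<\rr\le d/2$. If all $s_i$ equal a sufficiently small $s>0$, then
\[
R^\star(\rr)\ge\frac1{96}\log(e+d/\rr)\,\max\{R^{\rm lin}(\rr),\RG(\rr)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1 (one threshold).} Consider one mode with $s\le1/2$, and let $1\le L\le1/s$. Put $T=\mathbf 1\{Z>L\}$ and $p=e^{-L}$. Then $\E[Y\mid T=1]=\sqrt sL$. For $0\le z\sqrt s\le1/2$,
\[
\log\E e^{zY}=\frac{z^2}2-z\sqrt s-\log(1-z\sqrt s)\le\frac{z^2}2+sz^2\le z^2 .
\]
The Donsker--Varadhan inequality with $z=\sqrt sL/2$ gives $\KL(P_{Y|T=1}\|P_Y)\ge sL^2/4$. With $\hb$ the binary entropy, we obtain
\begin{equation}\label{eq:thr}
I(T;Y)\ge psL^2/4,\qquad I(X;T)=\hb(p)\le p(L+1)\le2pL .
\end{equation}

\emph{Step 2 (parts (a) and (b)).} For encoders that act on each mode separately, $\Jl$ adds over the modes. If $s\le1/2$, take $L=\max(1,16\lambda/s)$ in \eqref{eq:thr}. Then $2\lambda L\le sL^2/8$, so
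\begin{equation}\label{eq:mode}
I(T;Y)-\lambda I(X;T)\ge\frac{psL^2}8\ge\frac s{22}\,e^{-16\lambda/s}.
\end{equation}
Inactive modes have $s\le1/15$. Use this encoder on them and keep $T_\beta$ on the active modes. Since $s\ge\rho^2$, this proves (b). Since also $s\ge\iota$, \eqref{eq:mode} supplies the terms of (a) with $s\le1/2$.

If $s>1/2$, the target for $s=1/2$ is a degraded version of the actual target. The threshold chosen for $s=1/2$ therefore earns at least $e^{-2}/44$. Alternatively, the encoder $T=V+\xi$ has $I(X;T)=I(V;Y)$ and $I(V;Y\mid T)\le\frac12\log2$. By Proposition~\ref{prop:fifth}(a) it earns at least $\frac{15}{16}\cdot\frac\iota5-\frac12\log2$. The larger of the two values is at least $c_0\iota$, which proves (a).

\emph{Step 3 (part (c)).} Since $\hb(1/e)>1/2$, there is $L\ge1$ with $d\,\hb(e^{-L})=\rr$. From $\hb(e^{-L})\ge e^{-L}$ we get $L\ge\log(d/\rr)$, and so $L\ge\frac12\log(e+d/\rr)$. For $s\le\min(1/2,1/L)$, threshold every mode at $L$. By \eqref{eq:thr}, $R^\star(\rr)\ge sL\rr/8$.

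On the other side, $\RG(\rr)\le s\rr$, because each $\psi_i$ is concave with slope $\rho_i^2\le s$ at zero. Now let $G=AX+\xi$ have rate at most $\rr$. Use the observation process of the isotropic vector $U=V/\sqrt s$, so that $I(G;Y)=\frac12\int_0^sg_G$. Proposition~\ref{prop:fifth}(b), with $U$ as the target, gives $g_G(0)\le10\rr$. By \eqref{eq:gprime}, $g_G'\le\E|U|^4$. For $s\le2\rr/\E|U|^4$ it follows that $I(G;Y)\le6s\rr$, whatever $A$ is. The ratio is thus at least $L/48$.
\end{proof}

\begin{remark}[The hypotheses are needed]
By (a), no inequality $I(T;Y)\le C\rho_1^2I(X;T)$ holds for all log-concave inputs, even when $d=1$. The remainder in \eqref{eq:sdpi2} cannot be dropped. Without log-concavity, Theorem~\ref{thm:curve} fails by a nearly linear factor. Let $V$ be uniform on the $2d$ points $\pm\sqrt{ds}\,e_j$. In the regression model, $T=X$ has rate $\log2d$ and relevance $(1+o(1))ds/2$ as $s\downarrow0$, whereas $\RG(\log2d)\le s\log2d$. Some assumption on the channel is also needed. A pair uniform on a disc is log-concave and dependent, but has $\RG\equiv0$.
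\end{remark}

%% ------------------------------------------------------------------
\section{Conclusion}\label{sec:concl}
The Gaussian factorization survives, with a controlled loss, for all log-concave signals in Gaussian noise. The representation is the list of canonical directions, the budget enters only through the Gaussian gains, and sufficiency is not required. Each inactive mode costs an exponentially small amount, and the curve is reached within a factor $O(\log(e+d/\rr))$. Exponential modes show that both statements are sharp in the regression model. The numerical constants have not been optimized. The additive bound of Theorem~\ref{thm:gap} is proved only for regression, and its analogue for denoising remains open.

\end{document}
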